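# HOW THE LOSS CHANGES THE K-FUNCTIONAL AND THE LEARNING RATE OF KERNEL REGULARIZED REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates of kernel regularized regression are stated through the decay exponent of a $K$-functional built from the loss. We ask whether this exponent depends on the loss when the outputs are bounded and all losses have the same minimizer. For Sobolev kernels of smoothness $s$ it can do so if and only if $s>3/2$. On an interval we determine exactly how far it can drop when the loss is replaced by a faster growing one, for every Sobolev kernel and for the Gaussian kernel. For Sobolev kernels we also find the exact worst-case learning exponents. In particular, a loss of linear growth can be polynomially faster than optimally tuned least squares with the same kernel, although there are no outliers.

*Key words and phrases.* Kernel regularized regression, $K$-functional, convex loss, learning rate, Sobolev kernel, divided difference.

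## 1. Introduction

The error of a regularized kernel method has a sample part and an approximation part. This paper concerns the effect of the loss on the second part.

Let $X=[0,1]$ and let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$. Let $\mathcal P$ be the set of distributions $\rho$ of pairs $(x,y)$ with
$$y=f_\rho(x)+\xi,\qquad |f_\rho|\le1,\quad|\xi|\le1,$$
where the conditional law of $\xi$ given $x$ is symmetric. The marginal $\rho_X$ is arbitrary. For every even convex loss $V$, the risk $\mathcal E_V(g)=\int V(y-g(x))\,d\rho$ is minimized by $f_\rho$. Given an i.i.d. sample $\mathbf z$ of size $m$, with empirical risk $\widehat{\mathcal E}_V$, kernel regularized regression returns
$$f^V_{\mathbf z,\lambda}=\arg\min_{g\in\mathcal H_K}\big[\widehat{\mathcal E}_V(g)+\lambda\|g\|_K^2\big].\tag{1.1}$$
Its learning rates are usually derived from the assumption ([5, 16])
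$$D_V(\lambda):=\inf_{g\in\mathcal H_K}\big[\mathcal E_V(g)-\mathcal E_V(f_\rho)+\lambda\|g\|_K^2\big]=O(\lambda^\beta).\tag{1.2}$$

For $V(t)=t^2$, condition (1.2) places $f_\rho$ in an interpolation space between $L^2(\rho_X)$ and $\mathcal H_K$ ([15]), and optimal rates under such conditions are given in [9, 18]. For other losses, $D_V$ is bounded from above using the regularity of the target ([8, 10]). Power losses are compared in [17] when $f_\rho\in\mathcal H_K$. Recent analyses of general losses include [11, 13].

Sheng, Liu and Wang [14] study (1.1) for the losses
$$V_1(t)=\int_0^{t}\operatorname{arsinh}\frac u2\,du,\qquad V_2(t)=(1+|t|)\ln(1+|t|)-|t|,\qquad V_3(t)=\sqrt{1+t^2}-1 .$$
They note that the loss influences $D_V$, and they bound $D_V$ by the least squares $K$-functional. Their appendix, however, identifies (1.2) with a Besov condition that does not involve the loss. This is plausible, since on the range of the data each $V_i$ is comparable to $t^2$. Our first question is whether the best $\beta$ in (1.2) can depend on the loss, and by how much.

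The upper bounds in [14] also lead its authors to regard $V_3$ as faster than least squares, and rapidly growing losses as slower. Our second question is whether the algorithms themselves differ in this way.

A difference is possible because a good approximant of a bounded function may have to be very large on a set of small mass. Two classical tools limit this effect. One is the embedding $\|g\|_\infty\le C\|g\|_K$. The other is truncation of $g$. In $H^s$, truncation is bounded for $s<3/2$ ([3]), but for $s>3/2$ it may raise the norm from $R$ to order $R^{s-1/2}$ ([4]; the obstruction goes back to [6]). We know of no sharper comparison between the $K$-functionals of two losses.

We make three contributions. First, we prove a replacement for truncation that raises the smoothness of an approximant one order at a time. Second, we deduce the exact relation between the exponents of two losses. For $3/2<s<\infty$ and two different finite growth orders it is strictly better than both classical bounds. Third, we determine the exact worst-case learning exponent of one loss under condition (1.2) for another.

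Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 discusses them. The proofs are in Section 6, and standard auxiliary facts are in Section 7. We write $C$ for constants that may change from line to line, and $A\sim B$ if $A/C\le B\le CA$.

## 2. Notations and concepts

A *loss* is an even $C^2$ function $V$ with $V(0)=0$ and $V''>0$ for which the *order*
$$p=\lim_{t\to\infty}\frac{\log V(t)}{\log t}\in[1,\infty]$$
exists. The losses $V_1,V_2,V_3$ have order $1$, and $t^2$ has order $2$. The conjugates $V_1^*(t)=2\cosh t-2$ and $V_2^*(t)=e^{|t|}-|t|-1$ have order $\infty$. For finite $p$ put $\Phi_p(t)=t^2$ if $|t|\le1$ and $\Phi_p(t)=|t|^p$ otherwise.

We say that $K$ has *smoothness* $s\in(1/2,\infty)$ if $\mathcal H_K=H^s[0,1]$ with equivalent norms. Matérn and spline kernels are examples. Smoothness $s=\infty$ will mean a Gaussian kernel $e^{-(x-x')^2/\sigma^2}$ of fixed width.

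The *approximation exponent* $b_V(\rho)$ is the supremum of all $b\ge0$ such that
$$\inf_{\|g\|_K\le R}\mathcal E_V(g)-\mathcal E_V(f_\rho)=O(R^{-b}),\qquad R\to\infty .$$
Taking $\lambda=R^{-b-2}$ shows that this bound is equivalent to (1.2) with $\beta=b/(b+2)$.

For $j\ge0$ let $\theta_j=\min\{1,(s-\frac12-j)_+\}$, and define
$$G_s(w)=1+\sum_{j\ge1}\theta_j\prod_{i=1}^j\frac{i}{i+\theta_iw},\qquad 0\le w<\infty,\tag{2.1}$$
with $G_s(\infty)=1$. The sum has finitely many nonzero terms when $s<\infty$.

On $\mathbb R$, let $\Delta_0$ be the Fourier projection onto $|\omega|\le1$, and let $\Delta_k$ be the projection onto $2^{k-1}<|\omega|\le2^k$. We use the Besov norms
$$\|g\|_{(\sigma)}=\sum_{k\ge0}2^{k(\sigma+1/2)}\|\Delta_kg\|_{L^2(\mathbb R)},\qquad\sigma\ge0 .$$
Let $\operatorname{Var}_2(\varphi)$ be the supremum of $(\sum_i|\varphi(u_i)-\varphi(u_i')|^2)^{1/2}$ over families of disjoint intervals $(u_i,u_i')$. Let $\mathcal I=\{[l-1,l+1]:l\in\mathbb Z\}$.

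**Proposition 2.1** ([3]). *For $0<\sigma<3/2$ and real $g\in H^\sigma(\mathbb R^d)$, one has $\|\,|g|\,\|_{H^\sigma}\le C\|g\|_{H^\sigma}$.*

## 3. The K-functional

Convolution smooths a function $h$ with a uniform error. The following proposition achieves the same smoothing with an error that is also small wherever $h$ is close to a second, smoother function $g$.

**Proposition 3.1.** *Let $j\ge1$ be an integer, and let $0<\theta\le1$, $0<r\le1$ and $A>0$. Suppose that*
$$\|h\|_{(j)}\le Ar^{-j},\qquad\|g\|_{(j+\theta)}\le Ar^{-j-\theta}.$$
*Then there is a function $u$ with*
$$\|u\|_{(j+\theta)}\le CAr^{-j-\theta},\qquad |u-h|\le C\min\{A,|g-h|\}\quad\text{on }\mathbb R,\tag{3.1}$$
*where $C$ depends only on $j$ and $\theta$.*

Iterating it gives the main result.

**Theorem 3.1.** *Let $K$ have smoothness $s\in(1/2,\infty]$. Let $V$ and $W$ be losses of orders $p<q\le\infty$, and let $0<b<\infty$. Every $\rho\in\mathcal P$ with $b_V(\rho)\ge b$ satisfies*
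$$\frac{b}{G_s\big(b/(q-p)\big)}\ \le\ b_W(\rho)\ \le\ b_V(\rho).\tag{3.2}$$
*For some such $\rho$ the first inequality is an equality.*

We list some cases, with $V\in\{V_1,V_2,V_3\}$ and $W(t)=t^2$.

(i) If $s\le3/2$, the two exponents always agree. If $s>3/2$, they can differ for every $b$.

(ii) For $s=2$, the cubic spline case, $G_2(b)=(b+3)/(b+2)$. An exponent $\beta$ in (1.2) for $V$ therefore guarantees the exponent
$$\frac{2\beta}{3-2\beta+\beta^2}$$
for least squares, and no more.

(iii) If $s=k+\frac12$ with $k\in\mathbb N$, and $b=1$, then the smallest possible $b_W$ is $(1+\frac12+\dots+\frac1k)^{-1}$.

(iv) For the Gaussian kernel, (2.1) telescopes to $w/(w-1)$ when $w>1$ and diverges otherwise. The smallest possible $b_W$ is $(b-1)_+$. Thus an exponent $\beta\le1/3$ for $V$ implies no polynomial decay at all for least squares.

## 4. Learning rates

In this section $s<\infty$. Let $\pi$ be the projection of $\mathbb R$ onto the output range $[-2,2]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. We begin with an oracle inequality of a standard kind (compare [16, 18]), in which two extra nonnegative terms are kept on the left.

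**Proposition 4.1.** *Let $W$ be a loss and $\rho\in\mathcal P$. With probability at least $1-2/m$, for all $\lambda>0$ and $g\in\mathcal H_K$, the function $\hat f=f^W_{\mathbf z,\lambda}$ satisfies*
$$\frac1C\|\pi\hat f-f_\rho\|_\rho^2+\big[\widehat{\mathcal E}_W(\hat f)-\widehat{\mathcal E}_W(\pi\hat f)\big]+\frac\lambda2\|\hat f\|_K^2\le\widehat{\mathcal E}_W(g)-\widehat{\mathcal E}_W(f_\rho)+\lambda(1+\|g\|_K^2)+\frac{C}{m\lambda^{1/(2s)}}.\tag{4.1}$$

The *learning exponent* $r_W(\rho)$ is the supremum of all $r$ such that, for some sequence $\lambda_m$,
$$m^r\|\pi f^W_{\mathbf z,\lambda_m}-f_\rho\|_\rho^2\to0\quad\text{in probability}.$$

**Theorem 4.1.** *Let $V$ and $W$ have orders $p\le q\le\infty$, with $p<\infty$. Let $0<b<\infty$ and $G=G_s(b/(q-p))$. Then*
$$\inf_{\rho\in\mathcal P:\ b_V(\rho)\ge b}r_W(\rho)=\max\left\{\frac{2sb}{(2s+1)b+2G},\ \frac{2sb-2+2p/q}{(2s+1)b+2p/q}\right\}.\tag{4.2}$$
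*The value is unchanged if $\lambda_m$ may depend on the sample as well as on $\rho$.*

For $W=V$, both entries equal $2s\beta/(2s\beta+1)$ with $\beta=b/(b+2)$. For $q>p$, the value (4.2) is strictly smaller than this if and only if $s>3/2$.

For example, take $s=2$ and the class $b_{V_3}\ge1$. The worst-case exponent is $4/7$ for $V_1,V_2,V_3$. It is $12/23$ for least squares, and $1/2$ for $V_1^*$ and $V_2^*$. For any $s>3/2$, the ratio of the exponent of $V_3$ to that of least squares tends to $s-\frac12$ as $b\to0$.

## 5. Further discussions

- **On the Besov characterization.** By Theorem 3.1, the equivalence stated at the end of [14, Section 7.3] fails for general losses. The bound of $D_{V_i}$ by the least squares $K$-functional in [14, (5.10)] can lose a power of $\lambda$.

- **On the loss $V_3$.** The error in [14] is $\int|V'(y-g)-V'(y-f_\rho)|^2d\rho$. For $V_3$ it is comparable to $\|\pi g-f_\rho\|_\rho^2$, and for least squares it is at least this quantity. Theorem 4.1 therefore shows that, for $s>3/2$, $V_3$ can be polynomially faster than least squares in the error measures of [14].

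- **On regular marginals.** Let $s<\infty$, and let $\rho_X$ have a density bounded above and below. Then all losses have the same approximation exponent. To see this, let $T_r$ be a local spline quasi-interpolant of degree greater than $s$ with dyadic mesh $r$ ([7]). It is dominated by local averages, and $\|g-T_rg\|_{L^2}\le Cr^s\|g\|_K$. Suppose that for every $R$ there is a $g$ with $\|g\|_K\le R$ and $\int\Phi_1(g-f_\rho)\le CR^{-b}$. Take $r^s\sim R^{-1-b/2}$. Since $\Phi_1\sim V_3$, Jensen's inequality gives $\int\Phi_1(T_rf_\rho-f_\rho)\le CR^{-b}$. As $T_rf_\rho$ is uniformly bounded, this bounds its excess risk for every loss. Bernstein's inequality, summed over dyadic meshes, then gives $\|T_rf_\rho\|_K\le CR$.

- **On several variables.** For $H^s([0,1]^d)$ with $s>d/2$, the threshold is again $3/2$. The proof for $s\le3/2$ is unchanged. For $s>3/2$, take the product of our example with Lebesgue measure. Averaging over the extra variables is bounded on $H^s$ and decreases every convex risk, so the approximation exponents are unchanged. In particular, for $d\ge3$ every Sobolev kernel shows dependence on the loss.

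- **On what is not proved.** We do not determine the exact analogue of (3.2) for $d\ge2$. Our extremal marginals are atomic. The slow rates are shown along a sequence of sample sizes, which is what the exponents above measure.

## 6. Proofs

### 6.1. Lemmas

**Lemma 6.1.** *Let $V$ have order $p$ and put $\Psi_x(t)=E[V(\xi-t)-V(\xi)\mid x]$. Uniformly in $x$, $\Psi_x(t)\sim t^2$ on each bounded interval. If $p<\infty$, then for every $\delta>0$*
$$C_\delta^{-1}(1+|t|)^{-\delta}\Phi_p(t)\le\Psi_x(t)\le C_\delta(1+|t|)^\delta\Phi_p(t).$$
*If $p=\infty$, then $\Psi_x\ge\Phi_{p'}/C_{p'}$ for every finite $p'$.*

*Proof.* By symmetry, $2\Psi_x(t)=E[V(\xi+t)+V(\xi-t)-2V(\xi)\mid x]$. The first claim follows because $V''$ is continuous and positive. For large $|t|$, use $V(|t|-1)-V(1)\le\Psi_x(t)\le V(|t|+1)$. ∎

Since $\|g\|_\infty\le C\|g\|_K$, for finite $p$ we may compute $b_V$ with $\int\Phi_p(g-f_\rho)\,d\rho_X$ in place of the excess risk.

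**Lemma 6.2.** *Let $I\in\mathcal I$ and $F\in C^j(I)$. Let $P$ be a polynomial of degree at most $j$ with $\|F-P\|_{C^j(I)}\le\alpha$ and $\|P\|_{C(I)}\ge2^{j+2}\alpha$. Then there are $\zeta_1,\dots,\zeta_j\in I$ such that*
$$|F(x)|\ge2^{-j}\alpha\prod_{i=1}^j|x-\zeta_i|,\qquad x\in I .$$

*Proof.* For $k=0,\dots,j$ in turn, let $F_k(x)=F[\zeta_1,\dots,\zeta_k,x]$ be the divided difference, and let $\zeta_{k+1}$ minimize $|F_k|$ on $I$. Each $F_k$ is continuous. For $k<j$, minimality gives
$$|F_k(x)|\ge\tfrac12|F_k(x)-F_k(\zeta_{k+1})|=\tfrac12|x-\zeta_{k+1}|\,|F_{k+1}(x)| .$$
By Newton's formula, $|P[\zeta_1,\dots,\zeta_{k+1}]|\ge2\alpha$ for some $k\le j$. For this $k$ we have $\min_I|F_k|=|F[\zeta_1,\dots,\zeta_{k+1}]|\ge\alpha$. Hence $|F(x)|\ge\alpha\prod_{i\le k}(|x-\zeta_i|/2)$. The remaining factors $|x-\zeta_i|/2$ are at most $1$. ∎

The use of quadratic variation in the next lemma is borrowed from the theory of composition operators ([2]).

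**Lemma 6.3.** *Let $v\in C^{j+1}(\mathbb R)$, and suppose that $\varphi=v^{(j+1)}$ vanishes at infinity. Put $M_I=\min_I|\varphi|$. The sum of $M_I^2$ over all $I\in\mathcal I$ with $\|v\|_{C(I)}\le BM_I$ is at most $C(j,B)\operatorname{Var}_2(\varphi)^2$.*

*Proof.* Fix $\tau\in2^{\mathbb Z}$ and consider the intervals in the sum with $2\tau<M_I\le4\tau$. Each lies in a component $J$ of $\{|\varphi|>\tau\}$.

Suppose that $J$ contains more than $(j+1)D$ of them, with $D$ a positive integer. Then $j+2$ of their centres are at mutual distance at least $D$. The divided difference of $v$ at these centres has modulus at least $\tau/(j+1)!$ and at most $4(j+2)B\tau D^{-j-1}$. This bounds $D$, so each pair $(\tau,J)$ contributes at most $C\tau^2$ to the sum.

Every contributing $J$ is bounded. It therefore contains an open interval on which $\tau<|\varphi|<2\tau$ and across which $\varphi$ changes by $\tau$. These intervals are disjoint for distinct pairs $(\tau,J)$. Thus the sum of $\tau^2$ over the contributing pairs is at most $\operatorname{Var}_2(\varphi)^2$. ∎

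We now introduce the numbers behind (2.1). Let $s<\infty$ and $\gamma=q-p$. Let $n$ be the last index with $\theta_n>0$, so that $s-\frac12=n+\theta_n$. For $t_0\ge\dots\ge t_n>0$ put
$$\nu_j=\sum_{i\le j}\theta_it_i,\qquad a_j=\sum_{i<j}(t_i-t_j).$$
Then $a_0=0$, the $a_j$ are nondecreasing, and, with $\nu_{-1}=0$,
$$\nu_{j-1}=a_j+jt_j,\qquad\nu_j=a_j+(j+\theta_j)t_j .\tag{6.1}$$
For $\gamma>0$, the *extremal sequence* is given by $t_0=1/(b\theta_0)$ and $t_j=jt_{j-1}/(j+\theta_jb/\gamma)$. It has $\nu_n=G_s(b/\gamma)/b$. Since $a_j-a_{j-1}=j(t_{j-1}-t_j)$, for finite $\gamma$ it satisfies
$$b\nu_j=1+\gamma a_j,\qquad0\le j\le n.\tag{6.2}$$
For $\gamma=\infty$, all its $a_j$ vanish.

For finite $\gamma\ge0$, call a sequence *admissible* if $b\nu_j\le1+\gamma a_j$ for all $j$. Given such a sequence, an open interval $J\subset X$ with centre $c$, and a small $\varepsilon>0$, define a *block* as follows.

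- The point $c$ has mass at most $\varepsilon$ and target value $1$.
- For $0\le j\le n$, the point $z_j=c+(j+1)\varepsilon^{t_j}$ has mass $\varepsilon^{1+qa_j}$ and target value $0$.

**Lemma 6.4.** *The following hold with constants independent of $\varepsilon$.*

*(i) For every $R\ge1$ there is a $g$ supported in $J$, with $\|g\|_K\le CR$, whose $\Phi_p$-error on the block is at most $CR^{-b}$. If $R\ge\varepsilon^{-\nu_n}$, the error can be taken to be zero.*

*(ii) For every $g\in\mathcal H_K$ and $\delta>0$,*
$$|g(c)|\le C\sum_{j=0}^n\varepsilon^{a_j}|g(z_j)|+C_\delta\,\varepsilon^{\nu_n-\delta}\|g\|_K .\tag{6.3}$$

*Proof.* Note that $z_j-z_i\sim z_j-c\sim\varepsilon^{t_j}$ for $i<j$.

(i) If $R\le\varepsilon^{-\nu_0}$, take $g=0$. Its error is at most $\varepsilon\le R^{-b}$.

Next let $P_j(x)=\prod_{i\le j}(x-z_i)/(c-z_i)$. For $j<n$, multiply $P_j$ by a fixed cutoff supported in $J$ and equal to $1$ near $c$. The result has norm at most $C\varepsilon^{-\nu_j}$ and is exact at $c,z_0,\dots,z_j$. For $l>j$ we have $|P_j(z_l)|\le C\varepsilon^{-a_l}$. Its error is therefore at most
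$$C\sum_{l>j}\varepsilon^{1+\gamma a_l}\le C\varepsilon^{b\nu_{j+1}}.$$
This covers $\varepsilon^{-\nu_j}\le R\le\varepsilon^{-\nu_{j+1}}$.

Finally, multiply $P_n$ by a smooth bump of width $\varepsilon^{t_n}$ with value $1$ at $c$. The result is exact on the block. By scaling and (6.1), its norm is at most $C\varepsilon^{-a_n-(s-1/2)t_n}=C\varepsilon^{-\nu_n}$.

(ii) Interpolate $g$ at $z_0,\dots,z_n$. The $j$th Lagrange basis polynomial has size $\sim\varepsilon^{a_j}$ at $c$. The remainder at $c$ is $g[c,z_0,\dots,z_n]\prod_j(c-z_j)$. This divided difference is at most $C\varepsilon^{-t_n}$ times the oscillation of $g^{(n)}$ on $[c,z_n]$. Now use the embedding $H^s\subset C^{n,\theta}$ for $\theta<\theta_n$. ∎

### 6.2. Proof of the results

*Proof of Proposition 3.1.* We patch local choices with a partition of unity, in the manner of Whitney [19]. We may assume that $A=1$ and $r=2^{-L}$. Write $g^\flat=\sum_{k\le L}\Delta_kg$, define $h^\flat$ likewise, and put
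$$v(x)=(g^\flat-h^\flat)(rx),\qquad e(x)=(g-g^\flat)(rx),\qquad e_0(x)=(h-h^\flat)(rx).$$
Then $F:=v+e-e_0$ equals $(g-h)(r\,\cdot)$. The definition of the norms gives
$$\|e\|_{(j+\theta)}\le1,\qquad\|e_0\|_{(j)}\le1,\qquad\|h^\flat\|_{(j+\theta)}\le r^{-j-\theta},\qquad\|g^\flat-h^\flat\|_{(j+1)}\le2r^{-j-1}.$$
Let $\varphi=v^{(j+1)}$. The last bound gives $\|\varphi'\|_{L^2}\le2$. By (7.1) and the dilation invariance of $\operatorname{Var}_2$, it also gives $\operatorname{Var}_2(\varphi)\le C$. Since $\varphi\in H^1$, it vanishes at infinity.

For $I\in\mathcal I$ let
$$\alpha_I=\|e\|_{C^j(I)}+\|e_0\|_{C^j(I)}+\|\varphi'\|_{L^2(I)},\qquad M_I=\min_I|\varphi| .$$
By (7.1), $\sum_I\alpha_I^2\le C$. Call $I$ *low* if $\|v\|_{C(I)}\le B(\alpha_I+M_I)$, where $B=B(j)$ is a large constant.

Suppose that $I$ is low, and put $w_I=v$. Then
$$\|w_I\|_{H^{j+2}(I)}\le C\big(\|v\|_{C(I)}+\|\varphi'\|_{L^2(I)}\big)\le C(\alpha_I+M_I).$$
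Either $M_I\le\alpha_I$ or $\|v\|_{C(I)}\le2BM_I$. Lemma 6.3 therefore gives $\sum_{I\text{ low}}M_I^2\le C$.

Suppose that $I$ is not low, and let $P$ be the Taylor polynomial of $v$ of degree $j$ at the centre of $I$. Since $|\varphi|\le M_I+2\alpha_I$ on $I$, both $v-P$ and $F-P$ have $C^j(I)$ norm at most $C_j(\alpha_I+M_I)$. For $B$ large, Lemma 6.2 gives points $\zeta_i\in I$ with
$$\alpha_I\prod_{i\le j}|x-\zeta_i|\le C|F(x)|,\qquad x\in I.$$
Let $w_I$ be the Hermite interpolant of $e_0$ at $\zeta_1,\dots,\zeta_j$. Then $\|w_I\|_{H^{j+2}(I)}\le C\alpha_I$, and the remainder formula gives $|w_I-e_0|\le C|F|$ on $I$.

Take a partition of unity $(\chi_I)$ made of translates of one smooth nonnegative function, with $\chi_I$ supported in $I$. Set
$$U=\sum_I\chi_Iw_I+e\sum_{I\text{ low}}\chi_I .$$
The first sum has $H^{j+2}$ norm at most $C$. By Proposition 7.1(ii), $\|U\|_{(j+\theta)}\le C$, and hence $|U-e_0|\le C$. Moreover,
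$$U-e_0=\sum_{I\text{ low}}\chi_IF+\sum_{I\text{ not low}}\chi_I(w_I-e_0),$$
so $|U-e_0|\le C|F|$. By Proposition 7.1(iii), the function $u=h^\flat+U(\cdot/r)$ satisfies (3.1). ∎

*Proof of (3.2).* The second inequality follows from Lemma 6.1. For the first, by continuity in $b$ we may assume that $b<b_1<b_V(\rho)$ for some $b_1$.

If $s=\infty$, the left side of (3.2) is $(b-\gamma)_+$. For finite $\gamma$ the bound follows from $\Phi_q(t)\le(1+|t|)^\gamma\Phi_p(t)$, and for $\gamma=\infty$ there is nothing to prove.

Let $s<\infty$. We extend approximants to $\mathbb R$ and apply (7.2), with $2^L$ a fixed power of $R$ and $\delta$ small. This gives, for all $R\ge1$, functions $g_R$ with
$$\|g_R\|_{(s-1/2)}\le R,\qquad\int\Phi_p(g_R-f_\rho)\,d\rho_X\le CR^{-b_1}.\tag{6.4}$$

Fix $\varepsilon\in(0,1)$. Take $g=g_R$ with $R=\varepsilon^{-1/b_1}$, and take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $X$. On $X$, the function $\bar g=\frac12(|g+\chi|-|g-\chi|)$ is the truncation of $g$ to $[-1,1]$. Hence $\|\bar g-f_\rho\|_\rho^2\le C\varepsilon$. If $s<3/2$, Proposition 2.1 gives $\|\bar g\|_K\le CR$, and we are done.

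If $s\ge3/2$, apply Proposition 2.1 and then (7.2), with $\sigma=\frac32-\delta$ and $\delta$ small. Since $b<b_1$, we obtain $h_0$ with
$$\|h_0\|_{(1)}\le C\varepsilon^{-1/b},\qquad\sup_X|h_0|\le2,\qquad\|h_0-f_\rho\|_\rho^2\le C\varepsilon .$$

Use the extremal sequence. For $j=1,\dots,n$ apply Proposition 3.1 with
$$h=h_{j-1},\qquad g=g_{R_j},\qquad R_j=\varepsilon^{-\nu_j},\qquad\theta=\theta_j,\qquad r=\varepsilon^{t_j},\qquad A=C\varepsilon^{-a_j}.$$
Its hypotheses hold by (6.1) and induction. It yields $h_j$ with $\|h_j\|_{(j+\theta_j)}\le C\varepsilon^{-\nu_j}$ and
$$|h_j-f_\rho|\le C|h_{j-1}-f_\rho|+C\min\{A,|g_{R_j}-f_\rho|\}.$$

Suppose that $q<\infty$. We have $\Phi_q(\min\{A,|t|\})\le A^\gamma\Phi_p(t)$, and (6.2) gives $A^\gamma R_j^{-b}\le C\varepsilon$. By induction, $\int\Phi_q(h_j-f_\rho)\,d\rho_X\le C\varepsilon$.

If $q=\infty$, then $A$ is constant. The $h_j$ are then uniformly bounded on $X$, and $\|h_j-f_\rho\|_\rho^2\le C\varepsilon$.

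In both cases $\|h_n\|_K\le C\varepsilon^{-\nu_n}$. By Lemma 6.1, $b_W(\rho)\ge1/\nu_n=b/G_s(b/\gamma)$. ∎

*Proof of the equality case of Theorem 3.1.* First let $s$ and $q$ be finite, and use the extremal sequence. Choose disjoint open intervals $J_k\subset(0,\frac12)$. Place in $J_k$ a block with parameter $\varepsilon_k$ and with mass $\varepsilon_k$ at its centre. Put the remaining mass at $x=1$, with target $0$.

We choose the $\varepsilon_k$ successively. Each is so small that every constant below that depends on $k$, $J_k$ or the earlier blocks is at most $\log(1/\varepsilon_k)$.

For $\varepsilon_k^{-1/b}\le R<\varepsilon_{k+1}^{-1/b}$, add the exact fits of the first $k-1$ blocks to the approximant of block $k$ from Lemma 6.4(i). The sum has norm at most $R^{1+o(1)}$. Its $\Phi_p$-error is at most $R^{-b+o(1)}$, because the later blocks contribute $O(\varepsilon_{k+1})$. Hence $b_V(\rho)\ge b$. This argument uses only admissibility, and it allows smaller masses at the centres.

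If $\|g\|_K\le\varepsilon_k^{-\nu_n+1/k}$, then (6.3) shows that in block $k$ either $g(c)\le\frac12$, or $|g(z_j)|\ge\varepsilon_k^{-a_j}/C$ for some $j$. In either case the excess $W$-risk is at least $\varepsilon_k^{1+o(1)}$. Thus $b_W(\rho)\le1/\nu_n$.

If $q=\infty$, build block $k$ with a finite order $q_k\to\infty$. Then $\nu_n\to G_s(0)/b$, and the last assertion of Lemma 6.1 gives the same conclusion.

For the Gaussian kernel, build block $k$ for smoothness $k+\frac32$, so that $\nu_n\to G_\infty(b/\gamma)/b$. Inequality (6.3) persists because $\mathcal H_K$ embeds in every $H^s[0,1]$. In place of cutoffs we use the fact that $\mathcal H_K$ contains $e^{-x^2/\sigma^2}$ times every polynomial ([16, Section 4.4]). Polynomial interpolation gives two functions of this form, with degrees and coefficients bounded independently of small $\varepsilon_k$:

- $F_k$ equals $f_\rho$ at $1$ and on the earlier blocks, and vanishes on block $k$;
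- $\omega_k$ vanishes at $1$ and on the earlier blocks, and equals $1$ at the centre of block $k$.

Use the approximants $F_k+\omega_kP_j$, $0\le j\le n$. Their norms and their errors on block $k$ are as before. The later blocks contribute at most $\varepsilon_{k+1}\log(1/\varepsilon_{k+1})$. So again $b_V(\rho)\ge b$. ∎

*Proof of Proposition 4.1.* Put $\ell_g=W(y-\pi g(x))-W(y-f_\rho(x))$. These functions are uniformly bounded, and Lemma 6.1 gives $E\ell_g^2\le C\|\pi g-f_\rho\|_\rho^2\le CE\ell_g$. The ball of radius $R$ in $H^s[0,1]$ has uniform metric entropy at most $C(R/\eta)^{1/s}$ at scale $\eta$ ([1]).

Apply Proposition 7.2 to the balls of radius $2^k$, $k\ge0$, with $t=k+\log m$. With probability at least $1-2/m$, for all $g$ and $\lambda$,
$$\tfrac12E\ell_g-\widehat E\ell_g\le C\Big(\frac{(1+\|g\|_K)^{1/s}}m\Big)^{\frac{2s}{2s+1}}\le\frac\lambda2(1+\|g\|_K^2)+\frac C{m\lambda^{1/(2s)}},$$
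where the last step is Young's inequality. Use this for $\hat f$, together with the minimizing property (1.1). ∎

*Proof of "$\ge$" in (4.2).* Call the two entries $r_1$ and $r_2$. Again we may assume that $b<b_1<b_V(\rho)$.

If a deterministic function $g$ has excess $W$-risk at most $\varepsilon$, where $\varepsilon\ge1/m$, then
$$\widehat{\mathcal E}_W(g)-\widehat{\mathcal E}_W(f_\rho)=O_P(\varepsilon).\tag{6.5}$$
Indeed, apply Chebyshev's inequality to $\ell_g$, and Markov's inequality to the nonnegative function $W(y-g)-W(y-\pi g)$.

Let $\varepsilon=m^{-r}$ with $0<r<1$. Suppose that (6.5) holds for some $g$ of norm at most $CR$, where $R\ge1$ and
$$R^2/\varepsilon\le(m\varepsilon)^{2s}.\tag{6.6}$$
Then (4.1) with $\lambda=\varepsilon/R^2$ gives the error $O_P(\varepsilon)$.

By Theorem 3.1, or by Lemma 6.1 if $q=p$, we may take $R=\varepsilon^{-G/b}$. Then (6.6) holds for $r=r_1$.

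Alternatively, if $r_2>0$, put $A=(m\varepsilon)^{1/q}$ and $R=(m/A^p)^{1/b}$, and take $g_R$ from (6.4). The set $\{|g_R-f_\rho|>A\}$ has mass at most $CR^{-b_1}A^{-p}=o(1/m)$. With probability tending to one it contains no sample point. Off this set, the excess $W$-risk of $g_R$ is at most $CA^{q-p}R^{-b}=C\varepsilon$ if $q<\infty$, and at most $C/m$ if $q=\infty$. So (6.5) holds for $g_R$, and (6.6) holds for $r=r_2$. ∎

*Proof of "$\le$" in (4.2).* The argument uses the order of $W$ only through $W(t)\ge t^{q-o(1)}$. By continuity we may therefore assume that $q<\infty$.

Fix $\tau>1/(2s)$ with $1/(1+\tau)>\max\{r_1,r_2\}$. The latter condition is equivalent to
$$2s\tau<1+\frac{2G}b\quad\text{and}\quad2s\tau<1+\frac2b\Big(1+\frac{\gamma\tau}q\Big).$$
Both hold at $\tau=1/(2s)$, so $1/(1+\tau)$ can be taken arbitrarily close to the maximum.

The constant sequence $t_j=1/(b(s-\frac12))$ is admissible, with $a_n=0$ and $b\nu_n=1$. For $\gamma=0$ we use this sequence. For $\gamma>0$, its convex combinations with the extremal sequence are admissible and satisfy $b\nu_n=1+\gamma a_n$. We use one with $a_n=\min\{(G-1)/\gamma,\tau/q\}$. In both cases
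$$qa_n\le\tau,\qquad2s\tau<1+2\nu_n .\tag{6.7}$$

Fix $0<\eta<2s\tau-1$. Construct blocks as before, but give the centre of block $k$ the mass $\mu_k=\varepsilon_k^{1+\eta}$. In disjoint open intervals $J_k'\subset(\frac12,1)$, $k\ge1$, place grids of $N_k=\lceil\varepsilon_k^{-\tau}\rceil$ equally spaced atoms. Each grid atom has mass $2^{-k-1}/N_k$ and target $0$. The remaining mass is at $1$, and the noise is a uniform random sign. The earlier approximants vanish on the grids, so $b_V(\rho)\ge b$.

Let $m=\lceil N_k/\mu_k\rceil$ and drop the index $k$. We write $\lesssim$ for an inequality up to a factor $\varepsilon^{-o(1)}$ as $k\to\infty$. With probability tending to one, (4.1) and the following statements hold.

- Every atom of block $k$ and grid $k$ is sampled between half and twice its expected number of times. This follows from Chernoff's bound, since by (6.7) all these expectations exceed a positive power of $1/\varepsilon$.
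- No later block is sampled.
- At a fixed positive fraction of the atoms of grid $k$, the sum $S_l$ of the $n_l$ observed signs satisfies $|S_l|\ge\sqrt{n_l}/2$. This follows from the Paley–Zygmund inequality and the independence of the signs.

Take for $g$ in (4.1) the exact fit of the earlier blocks. It has $\|g\|_K\lesssim1$, and at the sample points it differs from $f_\rho$ only at the centre $c$ of block $k$. Hence, for every $\lambda>0$,
$$\|\pi\hat f-f_\rho\|_\rho^2+\big[\widehat{\mathcal E}_W(\hat f)-\widehat{\mathcal E}_W(\pi\hat f)\big]+\lambda\|\hat f\|_K^2\lesssim\mu+\lambda+\frac1{m\lambda^{1/(2s)}}.\tag{6.8}$$
Put $\lambda_0=N^{-2s}\varepsilon^{\eta/2}$, and note that $\lambda_0\le N^{-2s}\le\mu$. We show that $\|\pi\hat f-f_\rho\|_\rho^2\ge\mu\varepsilon^\eta$ for all $\lambda$.

*Case 1: $\lambda\ge\mu$.* Here (6.8) gives $\|\hat f\|_K\lesssim1$. By Hölder continuity, $\hat f(c)-\hat f(z_0)\to0$. The targets at these two points differ by $1$, so the error is at least $\mu/C$.

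*Case 2: $\lambda_0\le\lambda\le\mu$.* The right side of (6.8) is $\lesssim\varepsilon^{1+\eta/2}$. Thus $\|\hat f\|_K^2\lesssim\varepsilon^{1-2s\tau}$. By (6.7), the last term of (6.3) tends to zero when $\delta$ is small.

Suppose that $\hat f(c)>\frac12$. Then $|\hat f(z_j)|\ge\varepsilon^{-a_j}/C$ for some $j$. If $a_j=0$, the first term of (6.8) is at least $\varepsilon/C$. If $a_j>0$, the bracket in (6.8) is at least
$$\tfrac12\varepsilon^{1+qa_j}\big(W(\varepsilon^{-a_j}/C-1)-W(3)\big)\ge\varepsilon^{1+o(1)}.$$
Both contradict (6.8). So $\hat f(c)\le\frac12$, and the error is at least $\mu/4$.

*Case 3: $\lambda\le\lambda_0$.* Multiplying (6.8) by $\lambda$ gives
$$\lambda^2\|\hat f\|_K^2\lesssim N^{-2s}\mu\,\varepsilon^{\eta'},\qquad\eta'=\frac\eta2\Big(1-\frac1{2s}\Big)>0 .$$
Let $T_l$ be the sum of $W'(y_i-\hat f(x_i))$ over the observations at the $l$th atom of grid $k$. Let $\phi$ be a sum of disjoint smooth bumps in $J_k'$ that takes the value $\operatorname{sgn}T_l$ at that atom. Scaling and interpolation between integer orders give $\|\phi\|_K\lesssim N^s$. The first-order condition for (1.1) yields
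$$\frac1m\sum_l|T_l|=2\lambda\langle\hat f,\phi\rangle_K\lesssim\sqrt\mu\,\varepsilon^{\eta'/2}.\tag{6.9}$$

Suppose that the error is less than $\mu\varepsilon^\eta$. Then $|\hat f|\le\sqrt\mu\,\varepsilon^{\eta/4}$ at all but $o(N)$ atoms of the grid. Since $n_l\sim2^{-k}/\mu$, at a fixed positive fraction of these atoms we have
$$|T_l|\ge W'(1)|S_l|-Cn_l\sqrt\mu\,\varepsilon^{\eta/4}\ge\sqrt{n_l}/C .$$
The left side of (6.9) is then at least $\sqrt\mu\,\varepsilon^{o(1)}$, a contradiction.

Thus, along $m\sim\varepsilon^{-1-\tau-\eta}$, with probability tending to one the error is at least $\varepsilon^{1+2\eta}$ for all $\lambda$ simultaneously. Hence $r_W(\rho)\le(1+2\eta)/(1+\tau+\eta)$, however $\lambda$ is selected. Let $\eta\to0$, and then let $1/(1+\tau)$ decrease to $\max\{r_1,r_2\}$. ∎

## 7. Appendix: auxiliary results

### 7.1. The norms $\|\cdot\|_{(\sigma)}$

These are the norms of the spaces $B^{\sigma+1/2}_{2,1}(\mathbb R)$. The following facts are classical, and the first inequality in (7.1) is Peetre's embedding ([12]).

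**Proposition 7.1.** *(i) For integers $j\ge0$,*
$$\operatorname{Var}_2(g^{(j)})\le C\|g\|_{(j)},\qquad\sum_{I\in\mathcal I}\|g\|_{C^j(I)}^2\le C\|g\|_{(j)}^2 .\tag{7.1}$$

*(ii) Let $k>\sigma+\frac12$ be an integer. Then $\|g\|_{H^{\sigma+1/2}}\le C\|g\|_{(\sigma)}\le C\|g\|_{H^k}$ and $\|\chi g\|_{(\sigma)}\le C\|\chi\|_{C^k}\|g\|_{(\sigma)}$.*

*(iii) For $r=2^{-L}\le1$, $\|g(\cdot/r)\|_{(\sigma)}\le Cr^{-\sigma}\|g\|_{(\sigma)}$.*

*(iv) For $\sigma>\frac12$, $\delta>0$ and $g^\flat=\sum_{k\le L}\Delta_kg$,*
$$\|g-g^\flat\|_\infty\le C2^{-L(\sigma-1/2)}\|g\|_{H^\sigma},\qquad\|g^\flat\|_{(\sigma-1/2+\delta)}\le C2^{L\delta}\|g\|_{H^\sigma}.\tag{7.2}$$

*Proof.* On an interval $J$ of length $\ell$,
$$(\operatorname{osc}_J\psi)^2\le\ell\|\psi'\|_{L^2(J)}^2,\qquad\sup_J\psi^2\le2\ell^{-1}\|\psi\|_{L^2(J)}^2+2\ell\|\psi'\|_{L^2(J)}^2.$$
Apply these with $\ell=2^{-k}$ to the derivatives of $\Delta_kg$. For increments, use the first bound on intervals shorter than $2^{-k}$ and the second at the endpoints of longer ones. Summing over $k$ by Minkowski's inequality gives (i). The multiplier bound follows by real interpolation between $L^2$ and $H^k$. The remaining claims follow from the definition, the bound $\|\Delta_kg\|_\infty\le C2^{k/2}\|\Delta_kg\|_{L^2}$ and the Cauchy–Schwarz inequality. ∎

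### 7.2. A concentration inequality

**Proposition 7.2** ([20]). *Let $\mathcal F$ be a class of measurable functions with $|f|\le B$ and $Ef^2\le B\,Ef$. Suppose that its uniform covering numbers satisfy $\log\mathcal N(\mathcal F,\eta)\le a\eta^{-\kappa}$ for all $\eta>0$, where $0<\kappa<2$. Then for every $t>0$, with probability at least $1-e^{-t}$, the mean $\widehat E$ over $m$ independent observations satisfies*
$$\tfrac12Ef-\widehat Ef\le C(B,\kappa)\Big[\Big(\frac am\Big)^{2/(2+\kappa)}+\frac tm\Big]\qquad\text{for all }f\in\mathcal F .$$
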